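\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{theorem*}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\T}{{\mathsf T}}
\newcommand{\de}{{\rm d}}

\title{Limits of Weak Recovery in Phase Retrieval\\ with a Helpful Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A signal $x\in\R^d$ is observed through $n$ intensities $y_i=\langle a_i,x\rangle^2$, with Gaussian sensing vectors $a_i$. Mondelli and Montanari showed that an estimate correlated with $x$ can be computed once $n/d>1/2$, which is half of what is needed to determine $x$. We ask whether this guarantee survives an adversary who may append further measurements, \emph{all of them exactly correct}, before the list is shuffled. We prove that it does not, and we locate the new threshold. For $n/d\to\delta<1$, the adversary can make every estimator asymptotically uncorrelated with $x$. For $\delta>1$, the signal can be recovered whatever the adversary does. Thus the whole weak recovery phase disappears. The complex case behaves differently: the threshold moves from $1$ to at least $3/2$, but it stays strictly below the full recovery threshold $2$.

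The lower bound rests on a sharp satisfiability result. In the real case, for every $\delta<1$, the Gaussian measurements are fitted exactly by arbitrarily many vectors that have the norm of $x$ and are orthogonal to $x$ and to each other. We construct these vectors in polynomial time from an explicit martingale.
\end{abstract}

\section{Introduction}

We study the estimation of a signal $x\in\F^d$, where $\F=\R$ or $\F=\C$, from the intensities
\begin{equation}\label{eq:model}
y_i=|\langle a_i,x\rangle|^2,\qquad i=1,\dots,n.
\end{equation}
The sensing vectors are independent Gaussians, $\|x\|^2=d$, and $n/d\to\delta$. An estimator achieves \emph{weak recovery} if its correlation with $x$ stays bounded away from zero. Mondelli and Montanari \cite{MM} proved that, in the limit of vanishing noise, the threshold for this task is $\delta=1/2$ for real signals and $\delta=1$ for complex ones, and that a spectral method attains it. The thresholds for full recovery are $1$ and $2$ \cite{BKMMZ,MLKZ}.

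We ask how far this guarantee extends beyond the exact Gaussian model. A \emph{helpful adversary}, who knows $x$ and the vectors $a_i$, appends more measurements, and the list is then shuffled. It cannot delete or alter anything, and each new measurement must satisfy \eqref{eq:model} exactly. Such an adversary only shrinks the set of signals that agree with the data, so it cannot hinder full recovery. Nevertheless, it can prevent weak recovery.

\begin{theorem*}
Let $\delta_{\rm r}$ be the weak recovery threshold in the presence of a helpful adversary.
\begin{itemize}
\item For real signals, $\delta_{\rm r}=1$. If $\delta<1$, then appending $(K-1)n$ correct measurements reduces the expected squared correlation of every estimator to at most $1/K+o(1)$, for any fixed $K$.
\item For complex signals, $3/2\le\delta_{\rm r}<2$.
\end{itemize}
\end{theorem*}

The lower bounds hold for estimators that have unlimited computing power and know the strategy of the adversary. In the real case the adversary runs in polynomial time, and it turns the problem into an all-or-nothing one. Both thresholds of the Gaussian model double when one passes from $\R$ to $\C$, but $\delta_{\rm r}$ does not. Part of the complex weak recovery phase therefore withstands every helpful adversary. We do not determine where that part begins.

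The adversary first finds $K-1$ \emph{decoys}. These are vectors of squared norm $d$ that produce the same intensities as $x$ and are orthogonal to $x$ and to each other. For each decoy, it then appends a data set in which that decoy plays the role of the signal and $x$ plays the role of a decoy.

The difficulty is to find decoys of the right norm. In the real case with $n<d$, every choice of signs turns \eqref{eq:model} into a solvable linear system $\langle a_i,z\rangle=\pm\sqrt{y_i}$. With random signs, however, the shortest solution orthogonal to $x$ has squared norm about $d\delta/(1-\delta)$. This exceeds $d$ precisely when $\delta>1/2$, and it diverges as $\delta\uparrow1$. We show that well-chosen signs keep the squared norm below $(5\pi/16+o(1))\,d<0.99\,d$ for \emph{all} $\delta<1$. To find them, we grow $z$ from the origin by small orthogonal steps and steer each $\langle a_i,z\rangle$ towards $\pm\sqrt{y_i}$. The signs attached to large intensities are decided first, and those attached to small intensities last.

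Sections \ref{sec:real} and \ref{sec:complex} state the results for real and complex signals. The lower bounds are proved in Section \ref{sec:lower} and the upper bounds in Section \ref{sec:upper}. Section \ref{sec:comp} discusses the consequences for algorithms. Two lemmas are proved in the appendices.

\subsection{Related Work}

The spectral analysis in \cite{MM} builds on that of Lu and Li \cite{LL}. Later work determined the Bayes error above the threshold \cite{BKMMZ,MLKZ}, treated Haar sensing matrices \cite{DMM}, and reached the threshold with randomly initialized message passing \cite{CSX}. In these results all the measurements follow a prescribed random model. Work on robust phase retrieval, such as \cite{DB}, allows false measurements, but it does not address the sharp weak recovery threshold.

Helpful adversaries go back to \cite{BS,FK}. The version that adds correct observations has been studied for matrix completion \cite{CG}, sparse recovery \cite{KLLST}, and matrix sensing \cite{GC}. There the original observations already determine the signal, so the obstacle is computational. The closest precedent we know for our theorem is due to Moitra, Perry, and Wein \cite{MPW}. They proved that a helpful adversary shifts the weak recovery threshold of the stochastic block model, without locating the new threshold. Hiding the truth among symmetric alternatives is a standard device in list-decodable learning \cite{CSV}. In our model every alternative must also agree with every measurement.

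The method of growing a solution by orthogonal steps comes from spin glass optimization \cite{Subag,Mon}. Montanari and Subag \cite{MS} applied it to random polynomial equations. Montanari and Zhou \cite{MZ} showed that it realizes laws of stochastic integrals as projections of Gaussian data. Our Lemma \ref{lem:embed} is a variant of their achievability result, and we prove it for completeness. The new ingredients are the martingale that works up to $\delta=1$, the passage to exact solutions and to an adversary, and the obstruction in the complex case.

\section{Main Results: Real Case}\label{sec:real}

\subsection{Notation and System Model}

This subsection covers both fields. A \emph{standard Gaussian} $G$ has law $\mathsf N(0,1)$ if $\F=\R$ and $\mathsf{CN}(0,1)$ if $\F=\C$. We put $Y=|G|^2$. Moduli, squares, and square roots of vectors are taken entrywise. The projections onto a subspace $\cV$ and onto its orthogonal complement are $P_\cV$ and $P_\cV^\perp$. A \emph{$k$-frame} is a matrix $X\in\F^{d\times k}$ with $X^*X=dI_k$. Limits are taken as $d\to\infty$ with $n/d\to\delta\in(0,\infty)$, and ``w.h.p.'' means with probability tending to one.

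The sensing matrix $A\in\F^{n\times d}$ has independent entries distributed as $G/\sqrt d$. We use the standard fact that w.h.p.\ its singular values lie between $|1-\sqrt\delta|-o(1)$ and $1+\sqrt\delta+o(1)$. We consider two models.
\begin{itemize}
\item In the \emph{planted model}, $x$ is uniform on the sphere of radius $\sqrt d$ and independent of $A$, and $y=|Ax|^2$.
\item In the \emph{null model}, the entries of $y$ are independent copies of $Y$, independent of $A$.
\end{itemize}
Given $x$, the restriction of $A$ to $x^\perp$ is independent of $Ax$. Hence \emph{the planted model restricted to $x^\perp$ is the null model in dimension $d-1$}, after multiplying the matrix by $\sqrt{d/(d-1)}$ and dividing vectors by the same factor.

A helpful adversary is a randomized rule that sees $(x,A)$ in the planted model and chooses finitely many further sensing vectors. The estimator $\hat x$ receives all the pairs $(a,|\langle a,x\rangle|^2)$, old and new, in uniformly random order. Define
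\[
q(z,x)=\frac{|\langle z,x\rangle|^2}{\|z\|^2\|x\|^2},\qquad
\mathsf Q(n,d)=\inf_{\text{adversary}}\ \sup_{\hat x}\ \E\,q(\hat x,x),\qquad
\delta_{\rm r}=\sup\{\delta:\mathsf Q(\lfloor\delta d\rfloor,d)\to0\}.
\]

\subsection{Information-Theoretic Lower Bound}

Our main result is the following. It is proved in Section \ref{sec:lowerreal}.

\begin{theorem}[Lower Bound for Real Phase Retrieval]\label{th:lower}
Let $\F=\R$ and $\delta<1$. For every integer $K\ge2$ there is a helpful adversary that appends $(K-1)n$ measurements and for which
\[
\limsup_{d\to\infty}\ \sup_{\hat x}\ \E\,q(\hat x,x)\le\frac1K .
\]
In particular, $\mathsf Q(n,d)\to0$.
\end{theorem}

The decoys are supplied by a sharp satisfiability threshold.

\begin{theorem}[Satisfiability on the Real Sphere]\label{th:sat}
Consider the null model with $\F=\R$. If $\delta<1$ and $k$ is fixed, then w.h.p.\ there is a $k$-frame each of whose columns solves $|Az|^2=y$. If $n>d$, then almost surely there is no solution.
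\end{theorem}

\subsection{Upper Bound via Consistency}

A \emph{consistent estimator} returns any vector of squared norm $d$ that agrees with all the measurements it receives. Its output agrees with the original measurements, whatever the adversary does. The next statement, which is standard, therefore completes the proof that $\delta_{\rm r}=1$.

\begin{theorem}[Upper Bound for Real Phase Retrieval]\label{th:upper}
Consider the planted model with $\F=\R$ and $\delta>1$. For every $\epsilon>0$ there is $\eta>0$ such that, w.h.p., every $z$ with $\|z\|^2=d$ and $\big\||Az|-|Ax|\big\|\le\eta\sqrt d$ satisfies $q(z,x)\ge1-\epsilon$.
\end{theorem}

\begin{remark}[Noise]\label{rmk:noise}
Theorem \ref{th:lower} remains true if i.i.d.\ noise is added to all the intensities, because the estimator could add this noise itself. Conversely, suppose that each intensity is changed arbitrarily by at most $\sigma$. Any $z$ that fits all the data to within $\sigma$ has $\big\||Az|-|Ax|\big\|\le\sqrt{2\sigma n}$, so Theorem \ref{th:upper} applies for small $\sigma$.
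\end{remark}

\section{Main Results: Complex Case}\label{sec:complex}

For complex signals the threshold $\delta=1$ of \cite{MM} also moves.

\begin{theorem}[Lower Bound for Complex Phase Retrieval]\label{th:lowerc}
Let $\F=\C$ and $\delta\le3/2$. Then the conclusion of Theorem \ref{th:lower} and the existence statement of Theorem \ref{th:sat} hold.
\end{theorem}

In view of the real case, one might expect that $3/2$ can be replaced by any number below $2$. This is false.

\begin{theorem}[Upper Bound for Complex Phase Retrieval]\label{th:upperc}
There is $\epsilon_0>0$ with the following property. In the planted model with $\F=\C$ and $\delta>2-\epsilon_0$, w.h.p.\ every $z$ with $\|z\|^2=d$ and $\big\||Az|-|Ax|\big\|\le\epsilon_0\sqrt d$ satisfies $q(z,x)\ge\epsilon_0^2$.
\end{theorem}

Thus every consistent estimator achieves weak recovery for $\delta>2-\epsilon_0$, against every helpful adversary. Remark \ref{rmk:noise} applies here as well.

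\section{Proof of Theorems \ref{th:lower}, \ref{th:sat} and \ref{th:lowerc}: Information-Theoretic Lower Bound}\label{sec:lower}

\subsection{Two Reductions}

We first turn decoys into an adversary, and then reduce the construction of decoys to a scalar problem. Both reductions hold over either field.

\begin{lemma}[From Decoys to an Adversary]\label{lem:sym}
Suppose that a randomized rule, given $(x,A)$, returns with probability at least $1-\epsilon$ a $K$-frame $X=(x_1,\dots,x_K)$ with $x_1=x$ and $|Ax_1|=\dots=|Ax_K|$. Then there is a helpful adversary that appends $(K-1)n$ measurements and forces $\E\,q(\hat x,x)\le1/K+\epsilon$ for every estimator.
\end{lemma}

\begin{proof}
Draw an independent Haar orthogonal or unitary matrix $O$, apply the rule to $(Ox,AO^*)$, and multiply the output by $O^*$. This preserves the success probability. Let $\nu$ be the resulting law of $(X,A)$, conditional on success. It is invariant under $(X,A)\mapsto(O'X,AO'^*)$ for every orthogonal or unitary $O'$. Hence $X$ is a uniformly random $K$-frame under $\nu$. So is $\mathsf SX$, where $\mathsf S$ shifts the columns cyclically.

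On failure, the adversary appends independent Gaussian vectors. On success, it puts $A_0=A$, draws independent matrices
\[
A_j\sim\nu(\de A\mid\mathsf S^jX),\qquad j=1,\dots,K-1,
\]
and appends their rows with the intensities $|A_jx|^2$.

Condition on success. Almost surely $|A_jx_1|=\dots=|A_jx_K|$ for each $j$, so the intensities can be computed from any column of $X$. Replacing $X$ by $\mathsf SX$ thus only permutes the conditional laws of the $K$ blocks. It follows that the shuffled list $\mathcal D$ satisfies $(\mathsf SX,\mathcal D)\stackrel{\rm d}{=}(X,\mathcal D)$. By Bessel's inequality,
\[
\E\{q(\hat x,x_1)\mid\text{success}\}=\frac1K\,\E\Big\{\sum_{j=1}^Kq(\hat x,x_j)\ \Big|\ \text{success}\Big\}\le\frac1K .\qedhere
\]
\end{proof}

For the second reduction, let $(\cF_t)_{t\in[0,1]}$ be a filtration for which $Y$ is $\cF_0$-measurable. Let $B$ be an $\F$-valued Brownian motion in this filtration with $\E|B_t|^2=t$, and let $M$ be a square-integrable martingale with $M_0=0$. We call $M$ \emph{$\delta_0$-admissible} if the function $D(t)=\E|M_t-B_t|^2$ satisfies
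\begin{equation}\label{eq:adm}
D(t)-D(s)\le\frac{t-s}{\delta_0},\qquad 0\le s\le t\le1 .
\end{equation}
Informally, $B_t$ is a typical entry of $Az$ when $z$ grows by random steps to squared norm $td$. Condition \eqref{eq:adm} limits how much this entry can be steered by choosing the steps well.

We also record how much of $A$ the construction inspects. We say that $A$ is \emph{fresh outside $(\cU,\cV)$ given a $\sigma$-field $\cH$} if two conditions hold. First, the subspaces $\cU\subset\F^n$ and $\cV\subset\F^d$ and the matrix $A-P_\cU^\perp AP_\cV^\perp$ are $\cH$-measurable. Second, given $\cH$, the matrix $P_\cU^\perp AP_\cV^\perp$ has the law of $P_\cU^\perp A'P_\cV^\perp$ for an independent copy $A'$ of $A$.

\begin{lemma}[From a Martingale to a Frame]\label{lem:embed}
Consider the null model. Let $M$ be $\delta_0$-admissible with $\delta\le\delta_0$, and fix $k\ge1$ and $\epsilon>0$. There is a randomized procedure, using a bounded number of multiplications by $A$ and $A^*$, that returns a $k$-frame $X$ and a matrix $\Gamma\in\F^{n\times k}$ such that:
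\begin{enumerate}
\item each pair $(y_i,\Gamma_{ia})$ has the law of $(Y,M_1)$, and w.h.p.\ $\|AX-\Gamma\|_F\le\epsilon\sqrt d$;
\item $A$ is fresh outside $(\cU,\cV)$ given some $\cH\supset\sigma(y,X)$, where $\cU$ and $\cV$ have bounded dimension and $\cV$ contains the columns of $X$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:embed}.

\subsection{Real Case}\label{sec:lowerreal}

A natural candidate is the Bass martingale \cite{Bass} with endpoint $\sqrt Y\,{\rm sign}(B_1)$. It violates \eqref{eq:adm}, because all the signs are decided at the same instant and $D'(t)$ diverges as $t\uparrow1$. We therefore let the decision time depend on $Y$.

\begin{lemma}[A Real Martingale]\label{lem:real}
Let $\F=\R$ and $\lambda=4/\sqrt{5\pi}>1$. There is a $1$-admissible martingale with $|M_1|=\lambda\sqrt Y$.
\end{lemma}

\begin{proof}
Put $R=\sqrt Y$, let $B$ be independent of $R$, and let $\cF_t=\sigma(R,(B_s)_{s\le t})$. Define
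\[
F(r)=\E\{R^2;\,R\le r\}=\sqrt{\frac2\pi}\int_0^rs^2e^{-s^2/2}\,\de s,\qquad u(r)=F(r)^{2/3},
\]
and
\[
\theta=\sqrt{1-u(R)}\in(0,1],\qquad M_t=\lambda R\;\E\{{\rm sign}(B_\theta)\mid\cF_t\}.
\]
Then $M_0=0$ and $|M_1|=\lambda R$. We verify \eqref{eq:adm} in two steps.

\paragraph*{First step.} We show that
\begin{equation}\label{eq:key}
\frac{u(r)}{\sqrt{1-u(r)}}\ge\frac25\,r^2,\qquad r>0 .
\end{equation}
We compare $F$ with the distribution function $F_1(r)=(1-e^{-2r^2/5})^{3/2}$; bounds of this form are due to Alzer \cite{Alzer}. Since $F_1'(r)=\frac65\,re^{-r^2/2}\sqrt{2\sinh(r^2/5)}$, the ratio $F_1'/F'$ is a constant multiple of $\sqrt{\sinh(r^2/5)/r^2}$, which is increasing. Thus $F-F_1$ first increases and then decreases. It vanishes at $0$ and at $\infty$, so $F\ge F_1$, that is, $u(r)\ge1-e^{-2r^2/5}$. As $u/\sqrt{1-u}$ is increasing in $u$, the left side of \eqref{eq:key} is at least $2\sinh(r^2/5)\ge2r^2/5$.

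\paragraph*{Second step.} Two Brownian paths that agree up to time $t\le\theta$ and then continue independently have correlation $t/\theta$ at time $\theta$. By the arcsine formula for Gaussian signs and by Gaussian regression,
\[
\E\{M_t^2\mid R\}=\frac{2\lambda^2R^2}{\pi}\arcsin\frac{t\wedge\theta}{\theta},\qquad
\E\{M_tB_t\mid R\}=\lambda R\sqrt{\frac{2}{\pi\theta}}\;(t\wedge\theta).
\]
By Tonelli's theorem, $D$ is absolutely continuous with $D'=1+\lambda^2I_1-\lambda I_2$, where
\[
I_1(t)=\frac2\pi\,\E\Big\{\frac{R^2}{\sqrt{\theta^2-t^2}};\ \theta>t\Big\},\qquad
I_2(t)=\sqrt{\frac8\pi}\;\E\Big\{\frac{R}{\sqrt\theta};\ \theta>t\Big\}.
\]
Under the probability measure $R^2\,\de\mathbb P$, the variable $F(R)$ is uniform, so $u(R)$ has density $\frac32\sqrt u$ on $[0,1]$. Put $v=1-t^2$, so that $\theta^2-t^2=v-u(R)$. Writing $r(u)$ for the inverse of $u(r)$, we obtain
\begin{align*}
I_1(t)&=\frac3\pi\int_0^v\sqrt{\frac{u}{v-u}}\,\de u=\frac32\,v,\\
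I_2(t)&=\frac32\sqrt{\frac8\pi}\int_0^v\frac{\sqrt u}{r(u)\,(1-u)^{1/4}}\,\de u\ \ge\ \frac32\sqrt{\frac8\pi}\sqrt{\frac25}\;v=\frac32\,\lambda v,
\end{align*}
where the inequality is \eqref{eq:key}. Hence $I_2\ge\lambda I_1$ and $D'\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sat}]
Let $\delta<1$, and choose $\epsilon>0$ with $1+2\epsilon/(1-\sqrt\delta)<\lambda$. Lemmas \ref{lem:embed} and \ref{lem:real} give a $k$-frame $X$ and a matrix $\Gamma$ with $|\Gamma_{ia}|=\lambda\sqrt{y_i}$. Let $A^+=A^\T(AA^\T)^{-1}$ and
\[
X_0=\lambda^{-1}A^+\Gamma=\lambda^{-1}\big(A^+AX+A^+(\Gamma-AX)\big).
\]
Each column of $X_0$ solves $|Az|^2=y$ and is orthogonal to $\ker A$. The matrix $A^+A$ is an orthogonal projection, and w.h.p.\ $\|A^+\|_{\rm op}\le2/(1-\sqrt\delta)$. Therefore, w.h.p.,
\[
\|X_0\|_{\rm op}\le\frac1\lambda\Big(1+\frac{2\epsilon}{1-\sqrt\delta}\Big)\sqrt d<\sqrt d .
\]
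Let $N\in\R^{d\times k}$ have orthonormal columns in $\ker A$. Then $X_0+N(dI_k-X_0^\T X_0)^{1/2}$ is a $k$-frame of solutions.

If $n>d$, each of the finitely many vectors $(\pm\sqrt{y_i})_{i\le n}$ lies in the range of $A$ with probability zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Apply the construction above in $x^\perp$ with $k=K-1$. Together with $x$, its output is w.h.p.\ a frame of the kind required by Lemma \ref{lem:sym}.
\end{proof}

\begin{remark}[The Adversary Is Efficient]
For fixed $\delta$ and $K$, the construction needs only elementary linear algebra and the simulation of $O(n)$ Brownian paths at a bounded number of times. To sample $A_j$, draw an independent pair $(X',A')\sim\nu$, choose $O$ uniformly among the orthogonal matrices with $OX'=\mathsf S^jX$, and return $A'O^\T$. The adversary thus runs in polynomial time in real arithmetic. Moreover, each appended block $A_j$, taken on its own, is within $o(1)$ of a Gaussian matrix in total variation.
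\end{remark}

\subsection{Complex Case}

In the plane, a martingale can approach a circle while it keeps moving tangentially. This is what allows $\delta_0>1$.

\begin{lemma}[A Complex Martingale]\label{lem:complex}
Let $\F=\C$. For some $\delta_0>3/2$ there is a $\delta_0$-admissible martingale with $|M_1|^2=Y$.
\end{lemma}

\begin{proof}
Identify $\C$ with $\R^2$. Suppose that $M$ is a continuous martingale with $\de\langle M\rangle_t=\Sigma_t\,\de t$. On an extension of the probability space, $\de M_t=\Sigma_t^{1/2}\de W_t$ for a standard planar Brownian motion $W$. With $B=W/\sqrt2$, It\^o's isometry gives
\begin{equation}\label{eq:rate}
D'(t)=1+\E\,{\rm tr}\,\Sigma_t-\sqrt2\;\E\,{\rm tr}\,\Sigma_t^{1/2}.
\end{equation}
Recall that $Y$ is exponential with mean one. Put $c=1/2$ if $Y\le1$ and $c=9/10$ otherwise. We define $M$ in two stages.

Let $(\Theta_s)_{s\in\R}$ be a stationary Brownian motion on the unit sphere of $\R^3$, independent of $Y$. Its drift is $-\Theta_s$. Hence $\sqrt t\,\Theta_{(\log t)/2}$ is a continuous martingale started at $0$, with instantaneous covariance $\frac12(I-\Theta\Theta^\T)$. For $t\le1/3$, let $M_t$ be $\sqrt{3cY}$ times its first two coordinates. The eigenvalues of $\Sigma_t$ are $\frac32cY$ and $\frac32cY\xi_t^2$, where $\xi_t$, the third coordinate of $\Theta_{(\log t)/2}$, is uniform on $[-1,1]$.

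At time $1/3$, the remaining squared radius is $\Delta=Y-|M_{1/3}|^2=Y(1-c+c\,\xi_{1/3}^2)$. For $t>1/3$, let $M_t=\varrho_te^{i\phi_t}$, where
\[
\varrho_t^2=|M_{1/3}|^2+\tfrac32\Delta\,(t-\tfrac13),\qquad \de\phi_t=\sqrt{3\Delta/2}\;\varrho_t^{-1}\,\de W'_t,
\]
and $W'$ is an independent real Brownian motion. By It\^o's formula, $M$ is a martingale and $\Sigma_t$ has eigenvalues $3\Delta/2$ and $0$. Also, $|M_1|^2=Y$.

Equation \eqref{eq:rate} now reads
\[
D'(t)=\begin{cases}1+2\,\E\{cY\}-\frac{3\sqrt3}{2}\,\E\sqrt{cY},&t<1/3,\\[3pt]
\frac52-\E\{cY\}-\sqrt3\;\E\{\sqrt Y\,h(c)\},&t>1/3,\end{cases}
\]
where $h(c)=\int_0^1\sqrt{1-c+c\xi^2}\,\de\xi=\frac12+\frac{1-c}{2\sqrt c}\,{\rm artanh}\sqrt c$. We have $h(1/2)=0.8116\ldots$ and $h(9/10)=0.5958\ldots$, as well as
\[
\E\{Y;Y\le1\}=1-2/e,\qquad\E\{\sqrt Y;Y\le1\}=0.3789\ldots,\qquad\E\{\sqrt Y;Y>1\}=0.5072\ldots
\]
These values give $0.794\le\E\{cY\}\le0.795$, $\E\sqrt{cY}\ge0.749$, and $\E\{\sqrt Y\,h(c)\}\ge0.609$. Hence $D'\le0.66<2/3$ in both stages.
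\end{proof}

The complex equations cannot be made linear by fixing signs, so the correction step needs a different argument. It is given in Appendix \ref{app:exact}.

\begin{lemma}[Exact Complex Solutions]\label{lem:exact}
Let $\F=\C$, and suppose that some $\delta_0$-admissible martingale has $|M_1|^2=Y$. If $\delta<\min(\delta_0,2)$ and $k$ is fixed, then w.h.p.\ the null model has a $k$-frame of solutions of $|Az|^2=y$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:lowerc}]
Lemmas \ref{lem:complex} and \ref{lem:exact} give the existence statement. Apply it in $x^\perp$ with $k=K-1$, select a frame of solutions measurably, and use Lemma \ref{lem:sym}.
\end{proof}

\section{Proof of Theorems \ref{th:upper} and \ref{th:upperc}: Upper Bound}\label{sec:upper}

\subsection{Real Case}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Put $\Lambda=2+\sqrt\delta$, so that w.h.p.\ $\|A\|_{\rm op}\le\Lambda$. Condition on $x$ and $Ax$. The set of $z$ with $\|z\|^2=d$ and $q(z,x)<1-\epsilon$ contains an $(\eta\sqrt d/\Lambda)$-net with at most $(3\Lambda/\eta)^d$ points. For a point $z$ of the net, the entries of $Az$ are independent Gaussians with variance at least $\epsilon$, so $|Az|$ has density at most $\epsilon^{-n/2}$. It therefore lies within $2\eta\sqrt d$ of $|Ax|$ with probability at most $(9\eta/\sqrt\epsilon)^n$. Since $\delta>1$, the union bound over the net tends to zero when $\eta$ is small.
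\end{proof}

\subsection{Complex Case}

We show that $2d$ null measurements cannot be fitted even approximately. The proof compares two volume estimates, and its outcome depends on the sign of
\[
\vartheta=2+\gamma_{\rm E}-\log(4\pi)=0.0461\ldots,
\]
where $\gamma_{\rm E}=-\E\log Y$ is Euler's constant. Put $r=\sqrt y$ and $\Psi(z)=\big\||Az|-r\big\|$.

\begin{lemma}[No Approximate Solutions]\label{lem:unsat}
There is $\eta>0$ such that, in the complex null model with $n=2d$, w.h.p.\ $\Psi(z)>\eta\sqrt d$ for all $z$ with $\|z\|^2\le d$.
\end{lemma}

\begin{proof}
Let $\mu$ be the measure on $\C^d$ with density $\pi^{-d}e^{-\|z\|^2}$, and let $\mathcal S=\{z\in\C^d:\Psi(z)\le\tau\sqrt d\}$ for a small constant $\tau$. We write $o_\tau(1)$ for terms that vanish as $d\to\infty$ and then $\tau\to0$. The first step bounds $\mu(\mathcal S)$ from above. The other two show that a single point with $\Psi(z)\le\tau^2\sqrt d$ would violate this bound.

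\paragraph*{First step.} If $\|z\|^2=Td$ with $T>0$, the density of $|Az|$ at $\rho\in\R_+^n$ is
\[
T^{-n}e^{-\|\rho\|^2/T}\prod_i2\rho_i\ \le\ \big(e\|\rho\|^2/n\big)^{-n}\prod_i2\rho_i .
\]
On the ball $\|\rho-r\|\le\tau\sqrt d$, we use $\|\rho\|\ge\|r\|-\tau\sqrt d$ and $\log\rho_i\le\log(r_i+\sqrt\tau)+|\rho_i-r_i|/\sqrt\tau$. By the law of large numbers, w.h.p.\ over $y$, the density on this ball is at most $\exp\{2d(\log2-1-\gamma_{\rm E}/2+o_\tau(1))\}$. The ball has volume at most $(\pi e\tau^2)^d$. Thus $\E\{\mu(\mathcal S)\mid y\}\le(e\tau^2)^de^{-(\vartheta-o_\tau(1))d}$. By Markov's inequality, for every small enough $\tau$, w.h.p.
\begin{equation}\label{eq:volup}
\mu(\mathcal S)\le(e\tau^2)^d\,e^{-0.04d}.
\end{equation}

\paragraph*{Second step.} For $\omega\in\C^n$ with entries of modulus one, define the real-linear map $J_\omega:\C^d\to\R^n$ by $(J_\omega v)_i={\rm Re}(\bar\omega_i(Av)_i)$. For fixed $\omega$, it is a $2d\times2d$ matrix with independent $\mathsf N(0,1/(2d))$ entries. The limiting Marchenko--Pastur law of $J_\omega^\T J_\omega$ has logarithmic mean $-1$. Fix $b>0$ such that $\log(s+b)$ has mean less than $-0.99$ under this law. We claim that w.h.p.
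\begin{equation}\label{eq:det}
\sup_\omega\ \det(J_\omega^\T J_\omega+bI)^{1/2}\le e^{-0.99d}.
\end{equation}
Indeed, $J\mapsto\log\det(J^\T J+bI)$ is $\sqrt{2d/b}$-Lipschitz in Frobenius norm. For fixed $\omega$, Gaussian concentration bounds the probability of an upward deviation $d^{3/4}$ by $e^{-bd^{3/2}/2}$. Take a union bound over a $1/d$-net of the vectors $\omega$ in the sup norm, which has $e^{O(d\log d)}$ points. The bound $\|J_\omega-J_{\omega'}\|_F\le\|A\|_F\|\omega-\omega'\|_\infty$ extends the estimate to all $\omega$.

\paragraph*{Third step.} Assume \eqref{eq:volup}, \eqref{eq:det}, $\|A\|_{\rm op}\le3$, and $\#\{i:r_i<2\sqrt\tau\}\le5\tau n$, all of which hold w.h.p. Suppose that $\|z\|^2\le d$ and $\Psi(z)\le\tau^2\sqrt d$. Let $\omega$ be the vector of phases of $g=Az$, and put $J=J_\omega$ and $\tau_0=0.995\,\tau$. For $\xi\sim\mathsf N(0,I_{2d})$, define
\[
v=\frac{\tau_0}{\sqrt2}\,(J^\T J+bI)^{-1/2}\xi,\qquad w=Av .
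\]
We have $\|\xi\|^2=(2+o(1))d$ w.h.p., and then $\|Jv\|\le(\tau_0+o(1))\sqrt d$ and $\|v\|\le\tau\sqrt{d/b}$. Moreover,
\[
0\le|g_i+w_i|-|g_i|-(Jv)_i\le\min\Big(2|w_i|,\ \frac{|w_i|^2}{2|g_i|}\Big).
\]
Each $w_i$ is a centered planar Gaussian with $\E_\xi|w_i|^2\le9\tau^2/b$. At most $5\tau n+\tau^3d$ indices have $|g_i|<\sqrt\tau$. Using the first bound for these indices and the second for the others gives
\[
\E_\xi\big\||g+w|-|g|-Jv\big\|^2\le C_b\,\tau^3d .
\]
Hence, with probability at least $1/2$ over $\xi$, the estimate on $\|\xi\|$ holds and
\[
\Psi(z+v)\le\big(\tau^2+\tau_0+2\sqrt{C_b}\,\tau^{3/2}+o(1)\big)\sqrt d .
\]
For small $\tau$, this implies $z+v\in\mathcal S$. On the same event, the density of $z+v$ with respect to $\mu$ is
\[
\tau_0^{-2d}\det(J^\T J+bI)^{1/2}\,e^{-\|\xi\|^2/2+\|z+v\|^2}\le\tau_0^{-2d}\,e^{-(0.99-o_\tau(1))d}.
\]
Therefore $\mu(\mathcal S)\ge\frac12\tau_0^{2d}e^{(0.99-o_\tau(1))d}\ge(e\tau^2)^de^{-0.03d}$ for small $\tau$ and large $d$. This contradicts \eqref{eq:volup}, so the lemma holds with $\eta=\tau^2$.
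\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upperc}]
Choose $\epsilon_0>0$ with $16\epsilon_0^2+3\epsilon_0<\eta^2$, and put $m=2(d-1)$. By discarding rows we may assume that $n\le m$, so w.h.p.\ $\|A\|_{\rm op}\le3$. On the event that some $z$ violates the theorem, select one measurably and let $z'$ be its projection onto $x^\perp$. Then $\|z-z'\|\le\epsilon_0\sqrt d$, so $\Psi(z')\le4\epsilon_0\sqrt d$.

Now add $m-n\le\epsilon_0d$ Gaussian measurements of $x$, with sensing vectors independent of $(x,A,z')$. They increase $\Psi(z')^2$ by at most $\sum_{i>n}(|\langle a_i,z'\rangle|^2+y_i)$, which w.h.p.\ is at most $3\epsilon_0d$. Thus $z'\in x^\perp$ has $\|z'\|^2\le d$ and squared residual at most $(16\epsilon_0^2+3\epsilon_0)d$ on $m$ measurements. By Lemma \ref{lem:unsat} in dimension $d-1$, this has vanishing probability.
\end{proof}

\section{Comparison with Methods That Fit the Data}\label{sec:comp}

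For real signals and $1/2<\delta<1$, the spectral estimate of \cite{MM} is correlated with $x$. In the same range, Theorem \ref{th:sat} shows that the least-squares loss on the sphere has global minimizers orthogonal to $x$. Any relaxation whose feasible set contains all exact solutions on the sphere has such points too. Hence no weak recovery guarantee covering every minimizer, or every feasible point, can hold below $\delta=1$. By Theorem \ref{th:lower}, neither can any guarantee that remains valid when correct measurements are added.

Two questions remain open. The first is the value of $\delta_{\rm r}$ for complex signals. We have not optimized the martingale of Lemma \ref{lem:complex}, and our $\epsilon_0$ is not explicit. The second is whether $O(d)$ appended measurements can make the correlation vanish. Our adversary achieves any fixed positive level with $O(d)$ measurements, but needs $K\to\infty$ to reach zero.

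\appendix

\section{Proof of Lemma \ref{lem:embed}}\label{app:embed}

Fix an integer $L\ge9k/\epsilon^2$. For $1\le j\le L$, define
\[
W_j=\sqrt L\,(B_{j/L}-B_{(j-1)/L}),\qquad U_j=\sqrt L\,(M_{j/L}-M_{(j-1)/L})-W_j .
\]
Concatenate $k$ copies of this sequence, conditionally independent given $Y$, to obtain $(W_j,U_j)_{j\le kL}$. Put $U_0=0$. Each $W_j$ is a standard Gaussian independent of $Y$ and of the earlier pairs. The $U_j$ are martingale differences, so they are orthogonal in $L^2$. By \eqref{eq:adm}, $\kappa_j=\delta\,\E|U_j|^2\le1$.

We construct orthogonal vectors $v_j\in\F^d$ of norm $\sqrt d$, vectors $w_j,u_j\in\F^n$, and increasing $\sigma$-fields $\cH_j$. Let $\cU_j$ and $\cV_j$ be the spans of $u_1,\dots,u_j$ and of $v_1,\dots,v_j$, with $u_0=0$ and empty spans equal to $\{0\}$. Starting from $\cH_0=\sigma(y)$, we maintain three properties.
\begin{enumerate}
\item[(i)] The rows of $(y,w_1,u_1,\dots,w_j,u_j)$ are independent copies of $(Y,W_1,U_1,\dots,W_j,U_j)$.
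\item[(ii)] All vectors of index at most $j$ are $\cH_j$-measurable, and $A$ is fresh outside $(\cU_{j-1},\cV_j)$ given $\cH_j$.
\item[(iii)] $\|Av_j-w_j-u_{j-1}\|=o_P(\sqrt d)$ if $j\ge1$.
\end{enumerate}
We use Gaussian conditioning as in \cite{Bol}. Orthogonal components of a Gaussian matrix are independent. Hence revealing $Av$ or $A^*u$, for a vector that is already known, preserves freshness once that vector is added to the corresponding subspace.

Suppose that step $j$ is complete, and put $\tilde u=P_{\cU_{j-1}}^\perp u_j$. By (i), the orthogonality of the $U_l$, and the law of large numbers, $\|\tilde u-u_j\|=o_P(\sqrt d)$ and $\|\tilde u\|^2/d\to\kappa_j$. By (ii), given $\cH_j$, the vector $p=P_{\cV_j}^\perp A^*\tilde u$ is $\|\tilde u\|/\sqrt d$ times a standard Gaussian vector of $\cV_j^\perp$. Draw an independent standard Gaussian vector $\zeta$ of $\cV_j^\perp$, and let $v_{j+1}$ be
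\[
p+\sqrt{1-\kappa_j}\;\zeta
\]
rescaled to norm $\sqrt d$. If this sum vanishes, which has probability $o(1)$, rescale $\zeta$ instead. The scaling factor tends to $1$ in probability, and $v_{j+1}$ is uniform on the sphere of $\cV_j^\perp$ given $\cH_j$. We split $Av_{j+1}$ into three orthogonal components.
\begin{itemize}
\item The component in $\cU_{j-1}$ has norm $O_P(1)$. Indeed, $P_{\cU_{j-1}}A$ is $\cH_j$-measurable, has bounded rank, and has operator norm $O_P(1)$.
\item If $\tilde u\ne0$, the component along $\tilde u$ is $\tilde u\,(p^*v_{j+1})/\|\tilde u\|^2$. Since $\|p\|=(1+o_P(1))\|\tilde u\|$ and $p^*\zeta=O_P(\|p\|)$, it is within $o_P(\sqrt d)$ of $u_j$. The same conclusion holds if $\tilde u=0$.
\item Given $\cH_j$, $p$, and $\zeta$, the matrix $A$ is fresh outside $(\cU_j,\cV_j)$. So the component in $\cU_j^\perp$ is a standard Gaussian vector of that subspace. Add to it an independent standard Gaussian vector of $\cU_j$, which has norm $O_P(1)$, and call the sum $w_{j+1}$.
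\end{itemize}
This proves (iii) for $j+1$, and $w_{j+1}$ is a standard Gaussian vector independent of $\cH_j$. Draw the entries of $u_{j+1}$ independently, from the conditional law of $U_{j+1}$ given the preceding variables in the same row. Let $\cH_{j+1}$ be generated by $\cH_j$, $p$, $\zeta$, $Av_{j+1}$, $w_{j+1}$, and $u_{j+1}$. Then (i) and (ii) hold for $j+1$.

Finally, for $1\le a\le k$, define the columns
\[
X_a=\frac1{\sqrt L}\sum_{j=(a-1)L+1}^{aL}v_j,\qquad \Gamma_a=\frac1{\sqrt L}\sum_{j=(a-1)L+1}^{aL}(w_j+u_j).
\]
Then $X$ is a $k$-frame, and $(y_i,\Gamma_{ia})$ has the law of $(Y,M_1)$ by (i). By (iii), $AX_a-\Gamma_a$ is within $o_P(\sqrt d)$ of $(u_{(a-1)L}-u_{aL})/\sqrt L$. Since $\kappa_j\le1$, w.h.p.\ $\|AX-\Gamma\|_F\le3\sqrt{kd/L}\le\epsilon\sqrt d$. The second claim of the lemma is (ii) for $j=kL$.\qed

\section{Proof of Lemma \ref{lem:exact}}\label{app:exact}

Write $A=[A_1\ A_0]$, where $A_1$ has $d_1=\lceil n/\delta_0\rceil$ columns, and put $\alpha=1-\delta/\delta_0>0$. Let $r=\sqrt y$, and for $X\in\C^{d\times k}$ let $\Psi(X)^2=\sum_a\big\||AX_a|-r\big\|^2$. We will choose a small $\epsilon>0$ at the end.

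Apply Lemma \ref{lem:embed} to $\sqrt{d/d_1}\,A_1$, multiply the resulting frame by $\sqrt{d/d_1}$, and pad it with zeros. This gives a $k$-frame $X$, with columns in $\cV\subset\C^{d_1}\times\{0\}$, such that w.h.p.\ $\Psi(X)\le\epsilon\sqrt d$. After adding $P_\cU A_0$ to $\cH$, the whole matrix $A$ is fresh outside $(\cU,\cV)$ given $\cH$. The subspace $\cU$ has bounded dimension and is independent of $A_0$, so w.h.p.
\begin{equation}\label{eq:good}
\|A\|_{\rm op}\le3,\qquad\|A_0^*u\|\ge\tfrac12\sqrt\alpha\,\|u\|\quad\text{for all }u\in\cU .
\end{equation}
Let $\Omega$ be the matrix of phases of $AX$, where the phase of $0$ is $1$. It is $\cH$-measurable.

\paragraph*{First step: the linearized equations are well conditioned.}
Fix $s>0$ with $(1+s)\delta<2$. For $a\le k$ and a set $S$ of at most $sn$ indices, let
\[
\mathcal L_{a,S}=\{u\in\C^n:\ u_i\in\R\,\Omega_{ia}\ \text{for all }i\notin S\}.
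\]
This is a real subspace of dimension at most $(1+s)n$. We claim that there is $c_0>0$, not depending on $\epsilon$, such that w.h.p.
\begin{equation}\label{eq:cond}
\|P_\cV^\perp A^*u\|\ge c_0\|u\|\qquad\text{for all such }a,S\text{ and all }u\in\mathcal L_{a,S}.
\end{equation}
Put $c_1=\sqrt\alpha/24$ and let $\|u\|=1$. If $\|P_\cU^\perp u\|\le c_1$, then \eqref{eq:good} gives
\[
\|P_\cV^\perp A^*u\|\ge\|A_0^*u\|\ge\tfrac12\sqrt\alpha\,(1-c_1)-3c_1\ge\tfrac14\sqrt\alpha .
\]
Suppose instead that $\|P_\cU^\perp u\|>c_1$ and that $u$ is $\cH$-measurable. Given $\cH$, the vector $P_\cV^\perp A^*u$ is then a shifted isotropic Gaussian in $\cV^\perp$, with variance at least $c_1^2/d$ per complex coordinate. Bounding its density, we see that for large $d$ its norm is at most $t$ with probability at most $(2t/c_1)^{2(d-\dim\cV)}$. The unit vectors of this second kind in all the $\mathcal L_{a,S}$ contain an $\cH$-measurable $(t/6)$-net with at most $k\,2^n(18/t)^{(1+s)n}$ points. As $(1+s)\delta<2$, the union bound tends to zero for a small constant $t=t(\delta,s,\alpha)$. This proves \eqref{eq:cond} with $c_0=\min(\sqrt\alpha/4,\,t/2)$.

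\paragraph*{Second step: correction.}
We use a penalized minimization in the manner of Ekeland \cite{Eke}. Let $X'$ minimize $\Psi(X')+\frac{c_0}4\|X'-X\|_F$ over the compact set of $k$-frames. Comparison with $X$ gives
\[
\Psi(X')\le\epsilon\sqrt d,\qquad\|X'-X\|_F\le4\epsilon\sqrt d/c_0 .
\]
Let $\Omega'$ be the matrix of phases of $AX'$, and put $\Xi=AX'-{\rm diag}(r)\,\Omega'$. Then $\|\Xi\|_F=\Psi(X')$ and $\Xi_{ia}\in\R\,\Omega'_{ia}$. Suppose that $\Xi\ne0$.

For every $X''$ we have $\Psi(X'')\le\|AX''-{\rm diag}(r)\Omega'\|_F$, with equality at $X'$. Every $Z$ with $X'^*Z=0$ is tangent to the set of frames at $X'$. Let $P'=X'X'^*/d$. First-order optimality in these directions gives $\|(I-P')A^*\Xi\|_F\le\frac{c_0}4\|\Xi\|_F$. Since $P_\cV^\perp X=0$, we also have $\|P_\cV^\perp P'\|_{\rm op}\le4\epsilon/c_0$. Therefore
\begin{equation}\label{eq:small}
\|P_\cV^\perp A^*\Xi\|_F\le\Big(\frac{c_0}4+\frac{12\epsilon}{c_0}\Big)\|\Xi\|_F .
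\end{equation}

On the other hand, the triangle inequality gives $\|{\rm diag}(r)(\Omega'-\Omega)\|_F\le(2+12/c_0)\,\epsilon\sqrt d$. Choose $r_0>0$ with $\mathbb P(Y\le r_0^2)<s/2$. Then w.h.p.\ each set $S_a=\{i:|\Omega'_{ia}-\Omega_{ia}|>\sqrt\epsilon\}$ satisfies
\[
|S_a|\le\frac{sn}2+\frac{(2+12/c_0)^2\,\epsilon d}{r_0^2}\le sn,
\]
provided that $\epsilon$ is small. Replacing $\Omega'_{ia}$ by $\Omega_{ia}$ outside $S_a$ shows that the column $\Xi_a$ is within $\sqrt\epsilon\,\|\Xi_a\|$ of a vector of the same norm in $\mathcal L_{a,S_a}$. By \eqref{eq:cond},
\[
\|P_\cV^\perp A^*\Xi\|_F\ge(c_0-3\sqrt\epsilon)\,\|\Xi\|_F .
\]
For small $\epsilon$ this contradicts \eqref{eq:small}. Hence $\Xi=0$, and $X'$ is a frame of exact solutions.\qed

\end{document}
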